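\documentclass{IEEEtran}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand\eps{\varepsilon}
\newcommand\T{\mathcal{T}}
\newcommand\Ent{\mathcal{E}}
\newcommand\E{\mathbb{E}}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\title{\huge\bf A two-sided quantitative\\ G\'acs--K\"orner theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The G\'acs--K\"orner theorem tells when the tension region of two finite
random variables contains the origin. We give a closed formula in the joint
probabilities, involving no optimization, which determines the $\ell_1$
distance of this region from the origin up to a factor of $5/2$. The factor
does not depend on the alphabets, and it is optimal for this formula. We
also prove explicit linear inequalities which imply both parts of the
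G\'acs--K\"orner theorem, and describe the increasing hull of the region up
to a factor of $2$ by convex programs. The proofs replace the auxiliary
variable by letters of the source arranged in a cycle, a path or a star.
\end{abstract}

\section{Preliminaries}\label{sec:intro}

G\'acs and K\"orner, Witsenhausen, and Wyner \cite{GK,Wit,Wyner} asked in
what sense two correlated sources $X$ and $Y$ share a piece of information.
Join the letters $x\in\mathcal X$ and $y\in\mathcal Y$ when their joint
probability $p(x,y)$ is positive. Call the components of this bipartite
graph \emph{blocks}, and let $K$ be the block containing $(X,Y)$. By
\cite{GK}, the largest rate at which the same randomness can be extracted
from the two sources separately is $H(K)=I(X;Y)-I(X;Y|K)$. This answer is
fragile, as an arbitrarily small change in $p$ can merge all blocks. In this
note we estimate, from both sides, how far the mutual information is from
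being extractable. All alphabets are finite, every letter has positive
probability, and logarithms are natural.

The \emph{tension} of a variable $Z$ jointly distributed with $X$ and $Y$ is
the point $(a,b,c)$ where
$$
  a=I(X;Z|Y),\quad b=I(Y;Z|X),\quad c=I(X;Y|Z).
$$
The chain rule gives
\begin{equation}\label{eq:id}
  I(XY;Z)=I(X;Y)+a+b-c .
\end{equation}
These points form the \emph{tension region} $\T=\T(X;Y)$, which is compact
and convex \cite{PP,LE}. For $\lambda,\mu>0$ put
$$
  \tau(\lambda,\mu)=\min\{\lambda a+\mu b+c:(a,b,c)\in\T\}.
$$
The value $\Ent=\tau(1,1)$ is the $\ell_1$ distance of $\T$ from the origin.
It is the error term in the non-Shannon inequality of Makarychev et al.\
\cite{MMRV}, see also \cite{Zhang}, and it is called \emph{entanglement} in
\cite{MR2,CsCs}. Csirmaz \cite{Cs} proved the G\'acs--K\"orner theorem in the
following form.

\begin{theorem}[G\'acs--K\"orner]\label{thm:GK}
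\leavevmode
\begin{enumerate}
\item If there is a single block and $(0,0,c)\in\T$, then $c=I(X;Y)$.
\item $\Ent=0$ if and only if $I(X;Y|K)=0$.
\end{enumerate}
\end{theorem}

Quantitative versions of the first part are known through maximal
correlation \cite{Wit}, hypercontractivity \cite{AG,Raz} and chain
independence \cite{MM}. For the second part, the proof in \cite{Cs} bounds
$\Ent$ from below by a violation of the Ingleton inequality. Matveev and
Romashchenko showed that on expanders such violations are at most
logarithmic in the joint entropy of the four variables involved \cite{MR1}.
In \cite[Theorem B]{MR2} they bounded $\Ent$ directly. Let
$1=\sigma_1\ge\sigma_2\ge\cdots$ be the singular values, padded with zeros,
of the matrix
$$
  A(x,y)=p(x,y)\big/\sqrt{p(x)p(y)} .
$$
If $p$ is uniform on the edges of a biregular bipartite graph with at least
three edges and density at most $1/2$, then their bound is
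\begin{equation}\label{eq:MR}
  \Ent\ge\min\Big\{I(X;Y),\,2\log\frac1{\sigma_2}\Big\}-O(\log H(XY)).
\end{equation}
We know of no earlier formula which gives $\Ent$ for all distributions up to
a constant factor.

Our main result uses two explicit quantities. The \emph{walk} of $p$ is the
Markov chain $V_0,V_1,\dots$ which starts from the distribution of $X$ and
applies the channels $p(y|x)$ and $p(x|y)$ in turn. Let $p_k$ be the
distribution of $(V_0,V_{2k+1})$. The first quantity is the
Kullback--Leibler divergence
$$
   D_k=D(p\,\Vert\,p_k).
$$
For the second one write $\rho(x,y)=p(x,y)/\big(p(x)p(y)\big)$, and define
\begin{align}
 s(x,y)&=\sum_{x',y'}p(x')p(y')
   \big(\rho(x,y')\rho(x',y')\rho(x',y)\big)^{4/5},\nonumber\\
 \Lambda&=\tfrac25\,I(X;Y)-\E\log s(X,Y).\label{eq:Lambda}
\end{align}
The term $(x',y')=(x,y)$ shows that $s$ is positive on the support of $p$.

\begin{theorem}[G\'acs--K\"orner, quantitative form]\label{thm:main}
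Let $X$ and $Y$ be arbitrary finite random variables.
\begin{enumerate}
\item For every integer $k\ge1$ and every $(a,b,c)\in\T$,
\begin{equation}\label{eq:one}
    ka+kb+c\ge D_k .
\end{equation}
Moreover, $D_k\to I(X;Y|K)$ as $k\to\infty$.
\item The distance of $\T$ from the origin satisfies
\begin{equation}\label{eq:two}
    \Lambda\le\Ent\le\tfrac52\,\Lambda .
\end{equation}
\end{enumerate}
As statements about all distributions, these are sharp: none of the three
coefficients in \eqref{eq:one} can be decreased, and neither constant in
\eqref{eq:two} can be improved.
\end{theorem}

The upper bound in \eqref{eq:two} is witnessed by a single letter of
$\mathcal X$ or $\mathcal Y$, drawn through an explicit channel. The first
part gives a spectral bound for every distribution, and replaces the error
term in \eqref{eq:MR} by $\log2$.

\begin{corollary}\label{cor:spec}
For every distribution and every integer $k\ge1$,
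$$
  \tau(k,k)\ge D_k\ge I(X;Y)-\log\sum\nolimits_i\sigma_i^{2k+2}.
$$
If $p$ is uniform on the edges of a biregular bipartite graph, then
$$
  \tau(k,k)\ge\min\Big\{I(X;Y),\,2k\log\frac1{\sigma_2}\Big\}-\log2 .
$$
\end{corollary}

In an arbitrary direction we get a two-sided estimate from a convex program
instead of a closed formula. The problem defining $\tau$ is itself not
convex, because $I(X;Y|Z)$ is not a convex function of the channel producing
$Z$. Let $\T^\uparrow=\T+[0,\infty)^3$ be the increasing hull of $\T$.

\begin{theorem}\label{thm:region}
Let $\lambda,\mu>0$, $\nu=\min\{\lambda,\mu\}$ and $t=\max\{\nu,1/\nu\}$.
There is an explicit convex function, defined on a polytope of joint
distributions of at most $2\lceil t\rceil+1$ letters, whose minimum
$\kappa(\lambda,\mu)$ satisfies
\begin{equation}\label{eq:three}
  \tau(\lambda,\mu)\le\kappa(\lambda,\mu)\le2\,\tau(\lambda,\mu).
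\end{equation}
Consequently, the set $\mathcal R$ of non-negative points $(a,b,c)$ with
$\lambda a+\mu b+c\ge\kappa(\lambda,\mu)$ for all $\lambda,\mu>0$ satisfies
$2\T^\uparrow\subseteq\mathcal R\subseteq\T^\uparrow$.
\end{theorem}

Neither \eqref{eq:two} nor \eqref{eq:three} has an additive error term, so
they remain informative however close $\T$ comes to the origin.

\smallskip
The proofs have two ingredients. The first one removes $Z$. We sample
several letters of the source conditionally on $Z$, and then forget $Z$. If
the tension of $Z$ is small, the letters are close in divergence to the
walk, which depends on $p$ only. The second ingredient produces a new
auxiliary variable from the letters. Let $P$ and $Q$ be distributions of the
same collection of variables, among them $U$, $V$ and $W$. If $U$ and $V$
are conditionally independent given $W$ under $P$, then
\begin{equation}\label{eq:proj}
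   I_Q(U;V|W)\le D(Q\Vert P).
\end{equation}
Indeed, passing to the marginals on $UVW$ does not increase the divergence,
and the divergence of these marginals is
$$
  I_Q(U;V|W)+D(Q_{UW}\Vert P_{UW})+\E_Q\log\frac{Q(V|W)}{P(V|W)},
$$
where the last two terms are non-negative.

Both ingredients have a history. Conditionally independent copies go back to
Zhang and Yeung \cite{ZY}. Gluing them along a graph is the method of the
entropy proofs of Sidorenko-type inequalities \cite{KR,Sz} and of Tao's
entropic Balog--Szemer\'edi--Gowers lemma \cite{Tao}; our Lemma
\ref{lem:cycle} is that argument for even cycles, applied conditionally on
$Z$. Muchnik \cite{Mu} used the absence of four-cycles to rule out
extraction, see also \cite{CRZ}. Wentworth and Lorell \cite{WL} proposed
resampling the source to construct variables of small tension. The
minimization of a weighted sum of divergences which leads to $\Lambda$ is
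familiar from the Blahut--Arimoto algorithm \cite{Bl}.

Theorem \ref{thm:main} and Corollary \ref{cor:spec} are proved in Section
\ref{sec:main}, and Theorem \ref{thm:region} in Section \ref{sec:region}.

\section{The quantitative G\'acs--K\"orner theorem}\label{sec:main}

We begin by showing how Theorem \ref{thm:main} yields the classical
statements. Then we prove a lemma on cycles, derive the two parts of the
theorem from it, and finish with the examples showing sharpness.

Suppose $(0,0,c)\in\T$. Letting $k\to\infty$ in \eqref{eq:one} gives
$c\ge I(X;Y|K)$, while \eqref{eq:id} gives $c\le I(X;Y)$. Since the tension
of $K$ is $(0,0,I(X;Y|K))$, both parts of Theorem \ref{thm:GK} follow.

For the operational form let $Z$ be jointly distributed with $n$ independent
copies of $(X,Y)$, let $(a,b,c)$ be its tension with respect to $(X^n,Y^n)$,
and put $\eta=H(Z|X^n)+H(Z|Y^n)$. Then $a+b=\eta-2H(Z|X^nY^n)$, and by
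\eqref{eq:id}
$$
  H(Z)=nI(X;Y)+a+b-c+H(Z|X^nY^n).
$$
The functions $p_k$, $\rho$ and $s$ are multiplicative over independent
pairs, so $D_k$ and $\Lambda$ are additive. Hence Theorem \ref{thm:main}
gives
\begin{align*}
  H(Z)&\le n\big(I(X;Y)-D_k\big)+(k+1)\eta,\\
  H(Z)&\le n\big(I(X;Y)-\Lambda\big)+2\eta
\end{align*}
for every $n$. When $\eta=o(n)$, the first line with $k\to\infty$ bounds the
extractable rate by $H(K)$.

\medskip
Call a sequence of random variables a \emph{path} if its members take values
in $\mathcal X$ and $\mathcal Y$ alternately, starting with $\mathcal X$,
and any two neighbors have joint distribution $p$. No Markov property is
required. A \emph{cycle} is defined in the same way, with the last and the
first member also counted as neighbors. Pairs of neighbors are called
\emph{edges}. Given $Z$, the \emph{$Z$-walk} is obtained by drawing a value
$z$ of $Z$, and then running the walk of the conditional distribution
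$p(x,y|z)$. Each of its edges, together with $Z$, is distributed as
$(X,Y,Z)$. In particular, the $Z$-walk is a path.

For an edge $e$ of a cycle, define a distribution on the sequences
$v=(v_i)$ of letters placed on the vertices by
\begin{equation}\label{eq:Pe}
   P_e(v)=\prod_i p(v_i)\prod_{f\ne e}\rho(v_f).
\end{equation}
Here $f$ runs over the other edges, and $v_f$ is the pair of letters at the
ends of $f$. Thus $P_e$ is the distribution of the walk which goes around
the cycle from one end of $e$ to the other, without using $e$.

\begin{lemma}\label{lem:cycle}
Let $(a,b,c)\in\T$, and let $k\ge1$ be an integer. There is a cycle of
length $2k+2$ whose distribution $Q$ satisfies $D(Q\Vert P_e)\le ka+kb+c$
for every edge $e$.
\end{lemma}
\begin{proof}
Let $Z$ have tension $(a,b,c)$. Put $\ell=k+1$ and $J=H(X|Y)+H(Y|X)$. Take
the $Z$-walk $V=(V_0,\dots,V_\ell)$, and let $V'_1,\dots,V'_{\ell-1}$ be a
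conditionally independent copy of its inner part given $(Z,V_0,V_\ell)$.
Then
$$
   C=(V_0,V_1,\dots,V_\ell,V'_{\ell-1},\dots,V'_1)
$$
is a cycle of length $2\ell$; let $Q$ be its distribution. We have
\begin{align*}
  H(C|Z)&=2H(V|Z)-H(V_0V_\ell|Z)\\
   &\ge H(V|V_0Z)+H(V|V_\ell Z)\\
   &=\ell\big(H(X|YZ)+H(Y|XZ)\big)\\
   &=\ell\,(J-a-b).
\end{align*}
The third line holds because, given $Z$, the sequence $V$ is a Markov chain
in both directions, and each edge is traversed once in each direction. Also
$I(C;Z)\ge I(XY;Z)$, so \eqref{eq:id} gives
$$
   H(C)\ge\ell J+I(X;Y)-(ka+kb+c).
$$
All edges of $C$ have distribution $p$, thus by \eqref{eq:Pe}
\begin{align}
  -\E\log P_e(C)&=\ell H(X)+\ell H(Y)-(2\ell-1)I(X;Y)\nonumber\\
    &=\ell J+I(X;Y).\label{eq:cross}
\end{align}
The divergence $D(Q\Vert P_e)$ is this value minus $H(C)$.
\end{proof}

We can now prove the first part of Theorem \ref{thm:main}. The two ends of
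$e$ have distribution $p$ under $Q$, and distribution $p_k$ under $P_e$.
Therefore $D_k\le D(Q\Vert P_e)$, which gives \eqref{eq:one}.

To find the limit of $D_k$, consider the even members $V_0,V_2,\dots$ of the
walk. This Markov chain stays in its initial block, is irreducible there,
and has positive holding probabilities. Hence it converges to the
conditional distribution of $X$ in that block. So for $x$ and $y$ in the
same block $B$ we have $p_k(x,y)\to p(x)\,p(y|K{=}B)>0$, and
$$
   D_k\to H(Y|K)-H(Y|X)=I(X;Y|K).
$$

For Corollary \ref{cor:spec} observe that $p_k(x,y)/\sqrt{p(x)p(y)}$ is the
$(x,y)$ entry of $(AA^{\mathsf T})^kA$. By Jensen's inequality,
\begin{align*}
  I(X;Y)-D_k&=\E\log\frac{p_k(X,Y)}{p(X)p(Y)}\\
  &\le\log\sum_{x,y}\frac{p(x,y)\,p_k(x,y)}{p(x)p(y)}\\
  &=\log\operatorname{tr}\,(AA^{\mathsf T})^{k+1},
\end{align*}
and the trace is $\sum_i\sigma_i^{2k+2}$. In the biregular case $\rho$
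equals $e^{I(X;Y)}$ on the whole support, so
$\sum_i\sigma_i^2=\E\rho(X,Y)=e^{I(X;Y)}$. The trace is then at most
$1+\sigma_2^{2k}e^{I(X;Y)}$, and
$$
   D_k\ge-\log\big(e^{-I(X;Y)}+\sigma_2^{2k}\big).
$$
This implies the second claim of the corollary.

\medskip
For the second part of Theorem \ref{thm:main} we use cycles of length four.
Name the vertices $X,Y,X',Y'$ in this order. The four distributions
\eqref{eq:Pe} are the Markov chains
\begin{align*}
  P_0:\quad& X - Y' - X' - Y &&(\text{omitting } XY),\\
  P_1:\quad& X - Y - X' - Y' &&(\text{omitting } XY'),\\
  P_2:\quad& Y - X - Y' - X' &&(\text{omitting } X'Y),\\
  P_3:\quad& Y' - X - Y - X' &&(\text{omitting } X'Y').
\end{align*}
Call a distribution $Q$ of $(X,Y,X',Y')$ \emph{admissible} if its marginal
on $(X,Y)$ is $p$, and $\rho$ is positive on all four edges with probability
one. The marginals on the other three edges are not prescribed. For
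admissible $Q$ let
$$
  \Phi(Q)=\frac25\,D(Q\Vert P_0)+\frac15\sum_{i=1}^3D(Q\Vert P_i).
$$
Then $\Phi(Q)=\E_Q\log(Q/M)$, where $M=(P_0^2P_1P_2P_3)^{1/5}$. Writing
$r(x,y,x',y')$ for the summand in the definition of $s(x,y)$, we get from
\eqref{eq:Pe} that
$$
  M(x,y,x',y')=p(x)p(y)\,\rho(x,y)^{3/5}\,r(x,y,x',y').
$$
Define the admissible distribution $Q^*$ by
\begin{equation}\label{eq:Qstar}
   Q^*(x,y,x',y')=p(x,y)\,\frac{r(x,y,x',y')}{s(x,y)}
\end{equation}
when $p(x,y)>0$, and by zero otherwise. Wherever $\rho$ is positive on all
four edges, $Q^*/M=\rho(x,y)^{2/5}/s(x,y)$. This ratio depends on $x$ and
$y$ only, so by \eqref{eq:Lambda} every admissible $Q$ satisfies
\begin{equation}\label{eq:var}
   \Phi(Q)=\Lambda+D(Q\Vert Q^*).
\end{equation}

Take a point of $\T$ with $a+b+c=\Ent$, and apply Lemma \ref{lem:cycle} with
$k=1$. The resulting $Q$ is admissible, and all four divergences in
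$\Phi(Q)$ are at most $\Ent$. Thus $\Lambda\le\Phi(Q)\le\Ent$, which is the
lower bound in \eqref{eq:two}.

For the upper bound we compute all information quantities under $Q^*$. Under
$P_0$ the variables $X$ and $Y$ are independent given $X'$, and also given
$Y'$. Under $P_1$ the variables $X$ and $Y'$ are independent given $Y$, and
under $P_2$ the variables $Y$ and $X'$ are independent given $X$. By
\eqref{eq:proj},
\begin{align*}
  2D(Q^*\Vert P_0)&\ge I(X;Y|X')+I(X;Y|Y'),\\
  D(Q^*\Vert P_1)&\ge I(X;Y'|Y),\\
  D(Q^*\Vert P_2)&\ge I(Y;X'|X).
\end{align*}
Finally, $P_3=p(x,y)\,p(x'|y)\,p(y'|x)$. As cross entropy is at least the
entropy,
\begin{align*}
  D(Q^*\Vert P_3)&\ge H(X'|Y)+H(Y'|X)-H(X'Y'|XY)\\
    &\ge I(X;X'|Y)+I(Y;Y'|X).
\end{align*}
Add these four inequalities. By \eqref{eq:var} the left-hand sides sum to
$5\Lambda$. The six terms on the right are the three coordinates of the
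tension of $X'$ and the three coordinates of the tension of $Y'$. Therefore
one of the choices $Z=X'$ and $Z=Y'$ has $a+b+c\le\frac52\Lambda$. This
proves \eqref{eq:two}, with the channel given by \eqref{eq:Qstar}.

\medskip
Three examples establish the sharpness claims.

(i) Let $Y$ be a uniformly chosen two-element subset of an $N$-element set,
and let $X$ be a uniformly chosen element of $Y$. The tension of $Z=X$ is
$(\log2,0,0)$. By symmetry both $p$ and $p_k$ are constant on the support of
$p$, so $D_k=-\log u_k$, where $u_k=\Pr(V_0\in V_{2k+1})$ for the walk. Here
$u_0=1$ and
$$
   u_{j+1}=\frac{u_j}2+\frac{1-u_j/2}{N-1}.
$$
Thus $D_k\to k\log2$ as $N\to\infty$, and the coefficient of $a$ in
\eqref{eq:one} cannot be decreased. Exchanging $X$ and $Y$ leaves $D_k$
unchanged, and gives the same for $b$.

(ii) Let $(X,Y)$ be a uniformly chosen incident point--line pair of a
projective plane of order $q$, and put $N=q^2+q+1$. On the support
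$\rho=N/(q+1)$, so $I(X;Y)\to\infty$ as $q\to\infty$. Any two points lie on
exactly one line, which gives $\sigma_i^2=q/(q+1)^2$ for $2\le i\le N$.
Hence $\sum_i\sigma_i^4=1+q^3/(q+1)^3<2$, and $D_k\ge I(X;Y)-\log2$ by
Corollary \ref{cor:spec}. A constant $Z$ has tension $(0,0,I(X;Y))$, so the
coefficient of $c$ cannot be decreased either.

For an incident pair $(x,y)$, a non-zero term of $s(x,y)$ has $x'=x$ or
$y'=y$, and there are $2q+1$ such terms. Thus
$s=(2q+1)N^{-2}\rho^{12/5}$ on the support, and
$$
  \Lambda=\log\frac{(q+1)^2}{2q+1}.
$$
The choice $Z=X$ shows $\Ent\le\log(q+1)$. Therefore $\Ent/\Lambda\to1$.

(iii) Let $X$ and $Y$ be unbiased bits which differ with probability
$\eps\le1/4$. Let $h$ be the binary entropy function, and put
$L=\log(1/\eps)$, $u=(1-\eps)^{4/5}$ and $v=\eps^{4/5}$. Then
$$
  s(x,y)=\begin{cases}
     2^{2/5}(u^3+3uv^2)&\text{if } x=y,\\
     2^{2/5}(3u^2v+v^3)&\text{if } x\ne y.
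  \end{cases}
$$
Since $I(X;Y)=\log2-h(\eps)$ and $h(\eps)=\eps L+O(\eps)$,
$$
  \Lambda=-\tfrac25h(\eps)+\tfrac45\eps L+O(\eps)
     =\tfrac25\eps L+O(\eps).
$$
In any cycle $C$ of length four, the number of edges with different ends is
even and has mean $4\eps$. So the four bits fail to be all equal with
probability at most $2\eps$, and
$$
   H(C)\le\log2+h(2\eps)+2\eps\log7 .
$$
The value of \eqref{eq:cross} is $\log2+3h(\eps)$, thus Lemma
\ref{lem:cycle} gives
$$
  \Ent\ge3h(\eps)-h(2\eps)-2\eps\log7=\eps L-O(\eps).
$$
Together with \eqref{eq:two} this shows $\Ent/\Lambda\to5/2$ as $\eps\to0$,
and completes the proof of Theorem \ref{thm:main}.

In the last example the bits differ under $p_1$ with probability
$3\eps+O(\eps^2)$, so $D_1=O(\eps)=o(\Ent)$. Hence neither $D_1$ nor the
spectral bound could replace $\Lambda$ in \eqref{eq:two}, whatever the
constants.

\section{The tension region up to a factor of two}\label{sec:region}

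This section proves Theorem \ref{thm:region}. Exchanging $X$ and $Y$ if
necessary, assume $\lambda\ge\mu$, so that $t=\max\{\mu,1/\mu\}$. Let
$m=\lceil t\rceil$, and define the weights
$$
  w_1=\dots=w_{m-1}=\frac1t,\qquad w_m=1-\frac{m-1}t .
$$
They are positive and non-increasing, their sum is $1$, and $w_1=1/t$.
Moreover,
\begin{equation}\label{eq:w}
   \sum_{j=1}^m jw_j=m-\frac{m(m-1)}{2t}\le t .
\end{equation}
This is clear for $m=1$, and for $m\ge2$ it follows from
$t+m(m-1)/(2t)\ge\sqrt{2m(m-1)}\ge m$.

We use paths when $\mu\ge1$ and stars when $\mu<1$. In both cases we attach
to a joint distribution of letters vectors $S_1,\dots,S_m\in\T^\uparrow$,
put $S=\sum_jw_jS_j$, and define
\begin{equation}\label{eq:kappa}
    \kappa(\lambda,\mu)=\min\,(\lambda,\mu,1)\cdot S .
\end{equation}
Then $\kappa\ge\tau$ is automatic. It remains to check that the coordinates
of $S$ are convex functions of the distribution, and that $\kappa\le2\tau$.
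For the latter fix a variable $Z$ whose tension $(a,b,c)$ attains
$\tau(\lambda,\mu)$.

\medskip
Suppose first that $\mu\ge1$, so $t=\mu$. The minimum in \eqref{eq:kappa} is
taken over all paths $V_0,\dots,V_{2m}$; their distributions form a
polytope. For $1\le i<2m$ let
$$
  F_i=I(V_0;V_{i+1}|V_i),\qquad G_i=I(V_0;V_i|V_{i+1}),
$$
and put
$$
   S_j=(F_{2j-1},\;G_{2j-1},\;G_1+G_2+\dots+G_{2j-1}).
$$
Since the edge marginals are fixed, $F_i$ is a constant minus
$H(V_{i+1}|V_0V_i)$, and $G_i$ is a constant minus $H(V_i|V_0V_{i+1})$.
Conditional entropy is concave, so the coordinates of $S$ are convex.

To see that $S_j\in\T^\uparrow$, let $i=2j-1$. The pair $(V_{i+1},V_i)$ is
distributed as $(X,Y)$. The tension of $V_0$ with respect to this pair has
first two coordinates $F_i$ and $G_i$. Its third coordinate is
\begin{align*}
  I(V_i;V_{i+1}|V_0)&=G_i+I(V_0;V_1)-I(V_0;V_i)\\
    &\le G_i+(G_1+\dots+G_{i-1}).
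\end{align*}
The first line is the chain rule together with $I(V_i;V_{i+1})=I(V_0;V_1)$.
The second one follows from $I(V_0;V_l)-I(V_0;V_{l+1})=G_l-F_l\le G_l$.

Now take the $Z$-walk as the path. It is a Markov chain given $Z$, thus
$$
  F_i\le I(Z;V_{i+1}|V_i),\qquad G_i\le I(Z;V_i|V_{i+1})+\gamma_i,
$$
where
$$
 \gamma_i=I(V_0;V_i|V_{i+1}Z)=I(V_0;V_i|Z)-I(V_0;V_{i+1}|Z).
$$
The numbers $\gamma_i$ are non-negative, and their sum is at most
$I(V_0;V_1|Z)=c$. For odd $i$ we get $F_i\le a$ and $G_i\le b+\gamma_i$, and
for even $i$ we get $G_i\le a+\gamma_i$. Using $w_j\le1/t$ and \eqref{eq:w},
$$
   S\le\big(a,\;b+c/t,\;c+t(a+b)\big)
$$
coordinatewise. As $t=\mu\le\lambda$, this gives
$$
   \kappa(\lambda,\mu)\le(\lambda+\mu)a+2\mu b+2c\le2\,\tau(\lambda,\mu).
$$

\medskip
Suppose next that $\mu<1$, so $t=1/\mu$. A \emph{star} is a collection
$Y,X_0,\dots,X_m$ in which every pair $(X_j,Y)$ has distribution $p$. The
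minimum in \eqref{eq:kappa} is now taken over the polytope of stars. Write
$X_{<j}$ for $X_0\dots X_{j-1}$, let
\begin{align*}
  \alpha_j&=H(X|Y)-H(X_j|YX_{<j}),\\
  \beta_j&=H(Y|X)-H(Y|X_0\dots X_j),
\end{align*}
and put
$$
   S_j=(\alpha_j,\;\beta_j,\;\beta_j-\beta_{j-1}).
$$
This is exactly the tension of $X_{<j}$ with respect to $(X_j,Y)$, so
$S_j\in\T$. The functions $\alpha_j$ and $\beta_j$ are convex. Since
$\beta_0=0$, the third coordinate of $S$ is
$\sum_{j=1}^m(w_j-w_{j+1})\beta_j$ with $w_{m+1}=0$. The coefficients here
are non-negative, so this coordinate is convex as well.

Choose the star in which $X_0,\dots,X_m$ are conditionally independent given
$(Y,Z)$, and each $(X_j,Y,Z)$ is distributed as $(X,Y,Z)$. Then
$\alpha_j\le I(X_j;X_{<j}Z|Y)=a$, and
\begin{align*}
  \beta_j&=I(Y;X_1\dots X_j|X_0)\\
    &\le I(Y;Z|X_0)+\sum_{i=1}^jI(Y;X_i|X_{<i}Z)\le b+jc,
\end{align*}
because each term of the sum is at most $H(X_i|Z)-H(X_i|YZ)=c$. We have
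$\sum_j(w_j-w_{j+1})=1/t$ and $\sum_jj(w_j-w_{j+1})=1$. Together with
\eqref{eq:w} this gives
$$
   S\le\big(a,\;b+tc,\;c+b/t\big).
$$
As $t=1/\mu$, we conclude that
$$
  \kappa(\lambda,\mu)\le\lambda a+2\mu b+2c\le2\,\tau(\lambda,\mu),
$$
and \eqref{eq:three} holds in both cases.

The inclusion $2\T^\uparrow\subseteq\mathcal R$ follows from
$\kappa\le2\tau$. A point outside the closed convex set $\T^\uparrow$ is
strictly separated from it by a linear functional with non-negative
coefficients. As $\T$ is compact, the separation persists after a small
perturbation making all three coefficients positive. The point then
satisfies $\lambda a+\mu b+c<\tau(\lambda,\mu)\le\kappa(\lambda,\mu)$ for
some $\lambda,\mu>0$, so it is not in $\mathcal R$. This proves Theorem
\ref{thm:region}. We do not claim that its factor $2$ is optimal.

\end{document}
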